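# Information-theoretic bounds for concave maximization with erroneous oracles over every convex body

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a nonnegative concave function over a convex body $K$, given an oracle with relative error $\epsilon$. Singer and Vondrák showed that over the cube and the assignment polytope such an oracle is useless: one may as well return the center. We determine what the oracle is worth over an arbitrary domain. For constant $\epsilon$, the best ratio attainable with $N$ queries is determined by how well $K$ can be covered by reflected copies of itself. It exceeds the ratio of the best single point by at most a logarithmic factor. Over polytopes with few facets, querying a fixed list of points is asymptotically optimal. Over general bodies, adaptivity can gain a factor of order $1/\epsilon$ and no more. We also find the optimal ratio for every centrally symmetric body, and its order for every matroid polytope.

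## 1 Introduction

Suppose we wish to maximize a concave function $f:K\to\mathbb R_+$ over a known convex body $K\subset\mathbb R^n$. We see $f$ only through a **relative $\epsilon$-erroneous oracle**, an arbitrary function $\tilde f$ with $(1-\epsilon)f\le\tilde f\le(1+\epsilon)f$. Two naive methods are always available.

- **Return a center.** Let $s(K)\in[1,n]$ be the Minkowski asymmetry of $K$, the least $s$ such that a translate of $-sK$ contains $K$. Some point of $K$ is a $\frac1{1+s(K)}$-approximation for every $f$.
- **Search a list.** Suppose that $N$ translates of $-rK$ cover $K$. Then there is a list of $N$ points that contains a $\frac1{1+r}$-approximation for every $f$. We write $\tau_N(K)$ for the best ratio obtained in this way, so that $\tau_1=\frac1{1+s(K)}$.

**Useless oracles.** Singer and Vondrák [18] proved that, with subexponentially many queries, the first method is optimal over the cube (ratio $1/2$) and over assignments to $k$ agents (ratio $1/k$). Their proofs rely on the product structure of these domains. For one further polytope they proved hardness $n^{-1/2+\delta}$. These examples do not tell us what happens on other domains, where an algorithm might exploit the answers it receives.

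*Is there a domain on which an erroneous oracle is good for more than searching a list?*

**Main results.** Let $\alpha_N(K,\epsilon)$ be the best ratio of an adaptive randomized algorithm with $N$ queries.

- For every convex body, $\frac13\tau_N\le\alpha_N\le\frac4\epsilon\tau_{N'}$ with $N'=O(Nn\log n)$. Moreover, $\tau_N\le e\lceil\ln N\rceil\tau_1$. So at constant error, polynomially many queries improve on the center by a factor of at most $O(\log n)$ (Theorems 3.1 and 3.2).
- For every convex body, achieving $1/2+\delta$ takes $\exp(\Omega_\delta(\epsilon^2n))$ queries. Hence the oracle is useless on every centrally symmetric body (Theorem 3.3).
- For every polytope with $M$ facets, the factor $1/\epsilon$ disappears. A fixed list of size $\exp(\mathrm{poly}(\log M,\log N,1/\epsilon))$ achieves $(1-O(\epsilon))\alpha_N$ (Theorem 4.1).
- In general the factor $1/\epsilon$ is necessary. On some polytopes, $n^2$ adaptive queries beat every list of size $2^{n^{1/4}}$ by a factor $\Omega(1/\epsilon)$ (Theorem 4.2).
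- For every matroid polytope and constant $\epsilon$, the optimal ratio has order $\min\{1,\min_S(r(S)+\ln N)/|S|\}$, where $r$ is the rank function (Theorem 5.1).

We count queries and make no claims about running time. The results concern constant or slowly vanishing error, except for Theorem 3.3, which is meaningful down to $\epsilon\approx n^{-1/2}$.

### 1.1 Related work

Most work on this model asks how small an *absolute* error must be to permit accurate optimization. Belloni et al. [2] reach accuracy $\eta$ with error $\eta/n$. Risteski and Li [16] found the threshold $\max\{\eta^2/\sqrt n,\eta/n\}$, up to logarithms, for Lipschitz functions on a ball. Pasechnyuk-Vilensky et al. [14] sharpen and extend it. We ask what can be achieved when the error is far above these thresholds. For stochastic noise, lower bounds valid on every convex body appear in [13]. Fixed lists for submodular and XOS maximization are studied in [5].

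Huang and Rudelson [11] showed that approximating a centered body by a polytope with $N$ vertices can cost a factor $n/\log N$, against roughly $\sqrt{n/\log N}$ for symmetric bodies. Their construction, like ours in Section 4.2, uses nearly orthogonal spikes.

Our indistinguishability argument is the one in [18]. The proof of Theorem 4.1 combines the trimmed means of Rockafellar and Uryasev [17] with two uses of multiplicative weights [1]. One of these learns a distribution from distinguishing queries, an idea we take from Hardt and Rothblum [10] and Feldman [8]. Section 5 uses Fujishige's lexicographically optimal base [9].

## 2 Preliminaries

**Optimization and convexity.** A convex body is a compact convex set with nonempty interior. Lower-dimensional sets are viewed in their affine hulls. Concave functions are upper semicontinuous, oracles and algorithms are Borel, and $0<\epsilon\le1/2$.

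An algorithm knows $K$ and $\epsilon$. Whatever answers it receives, it makes at most $N$ queries in $K$ and returns a point $x\in K$. It is an *$\alpha$-approximation* if, for every nonnegative concave $f$ and every relative $\epsilon$-erroneous oracle, $f(x)\ge\alpha\max f$ with probability at least $1/2$. The supremum of such $\alpha$ is $\alpha_N=\alpha_N(K,\epsilon)$.

**Covering.** The following notion describes when one point can stand in for another.

**Definition 2.1.** *For $x,z\in K$ and $t\in[0,1]$, we say that $x$ **$t$-covers** $z$ if $x\in tz+(1-t)K$. We let $\tau_N(K)$ be the supremum of the $t$ for which some list of $N$ points contains, for each $z\in K$, a point that $t$-covers $z$.*

The condition reads $z\in x/t-\frac{1-t}tK$, which gives the description in the introduction. By separation, it is equivalent to
$$\ell(x)\ge t\,\ell(z)\quad\text{for every affine $\ell$ that is nonnegative on }K.\tag{1}$$
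For a polytope and $t<1$ it suffices to check the facet inequalities. By (1), if $x$ $s$-covers $y$ and $y$ $t$-covers $z$, then $x$ $st$-covers $z$.

If $x$ $t$-covers $z$, then $f(x)\ge tf(z)$ for every nonnegative concave $f$. The extreme case is the *cone function*
$$c_z(x)=\max\{t: x\text{ $t$-covers }z\}=\inf\{\ell(x):\ell\text{ affine},\ \ell\ge0\text{ on }K,\ \ell(z)=1\}.$$
It is concave, takes values in $[0,1]$, and equals $1$ at $z$. Thus $\tau_N$ is exactly the guarantee of the best list when values are exact.

**Claim 2.2.** *Suppose that each $z\in K$ is $t$-covered with probability at least $p$ by a sample from a distribution $\mu$. Then $\tau_{N'}\ge(1-\delta)t$ for all $\delta\in(0,1)$ and $N'>\frac np\ln\frac{3n}\delta$.*

*Proof.* Place the centroid at the origin, so that $-K\subseteq nK$. The symmetric body $Q=K\cap(-K)$ satisfies $Q\subseteq K\subseteq nQ$. Let $Z$ be a maximal $\delta$-separated subset of $K$ in the norm of $Q$. Comparing volumes gives $|Z|\le(3n/\delta)^n$.

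For each $z\in K$, some point of $Z$ lies in $(1-\delta)z+\delta Q$, and hence $(1-\delta)$-covers $z$. With probability at least $1-|Z|e^{-pN'}>0$, every point of $Z$ is $t$-covered by one of $N'$ independent samples from $\mu$. $\square$

**Default answers.** Fix an algorithm with $N$ queries, repeating queries if it makes fewer. For a function $g:K\to\mathbb R$, run the algorithm with answers given by $g$, and choose uniformly among its $N$ queries and its output. Let $\mu_g$ be the distribution of the chosen point.

**Claim 2.3.** *If the algorithm is an $\alpha$-approximation, then for every $g$ and every nonnegative concave $f$,*
$$\mu_g\{x:\ |g(x)-f(x)|>\epsilon f(x)\ \text{ or }\ f(x)\ge\alpha\max f\}\ \ge\ \frac1{2N+2}.$$

*Proof.* Let $\tilde f=g$ where $|g-f|\le\epsilon f$, and $\tilde f=f$ elsewhere. This is a valid oracle for $f$. Run the algorithm on $g$ and on $\tilde f$ with the same random bits. Either the first run queries a point where $|g-f|>\epsilon f$, or the two runs coincide. The second run succeeds with probability at least $1/2$. So with at least this probability, one of the $N+1$ points of the first run lies in the stated set. $\square$

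**Tools.** We use three known results. The first is due to Pisier [15] for symmetric bodies and to Vritsiou [19] in general. Here $B$ is the Euclidean unit ball.

**Claim 2.4** ([15, 19]). *There are absolute constants $D\ge1$ and $\beta>0$ such that every convex body in $\mathbb R^n$ has an affine image $K$ with the following property. For all $s\ge1$, $K$ is covered by at most $e^{Dn/s^\beta}$ translates of $sB$, and $B$ is covered by at most $e^{Dn/s^\beta}$ translates of $sK$.*

**Claim 2.5** ([3, 12]). *Let $y$ have density proportional to $e^{-\kappa|y|^2}$ on a convex body, and let $F$ be $\Lambda$-Lipschitz on that body. Then $\Pr[|F(y)-\mathbb EF|>\lambda]\le2e^{-\kappa\lambda^2/\Lambda^2}$.*

**Claim 2.6** ([4, 6]). *Let $a$ lie in a matroid polytope, and let $\omega\ge0$ be a weight vector. Sample each element $i$ independently with probability $a_i$. The expected maximum weight of an independent subset of the sample is at least $(1-1/e)\,\omega\cdot a$.*

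## 3 Optimization over convex bodies

### 3.1 The optimal ratio

We begin by comparing arbitrary algorithms with lists.

**Theorem 3.1.** *For every convex body $K\subset\mathbb R^n$, every $N\ge1$ and every $N'>(2N+2)\,n\ln(6n)$,*
$$\frac{1-\epsilon}{1+\epsilon}\,\tau_N(K)\ \le\ \alpha_N(K,\epsilon)\ \le\ \frac4\epsilon\,\tau_{N'}(K).$$

*Proof.* For the first inequality, query the list and return the point with the largest answer.

For the second, take an $\alpha$-approximation with $\alpha>0$, and let $g\equiv\alpha/2$. Given $z\in K$, let $f=\alpha/2+c_z$. If $c_z(x)<\epsilon\alpha/2$, then $|g(x)-f(x)|\le\epsilon f(x)$ and $f(x)<\alpha\le\alpha\max f$. Claim 2.3 therefore gives
$$\mu_g\{x:\ x\ (\epsilon\alpha/2)\text{-covers }z\}\ge\frac1{2N+2}\qquad\text{for every }z\in K.\tag{2}$$
Now apply Claim 2.2 with $\delta=1/2$. $\square$

Next we compare lists with a single point. Geometrically, the following theorem says that a body covered by $N$ translates of $-rK$ has asymmetry $O((1+r)\log N)$, regardless of its dimension.

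**Theorem 3.2.** *For every convex body and $N\ge2$, we have $\tau_N\le e\lceil\ln N\rceil\,\tau_1$. Consequently,*
$$\frac1{1+s(K)}\ \le\ \alpha_N(K,\epsilon)\ \le\ O\!\left(\frac{\log(Nn)}\epsilon\right)\frac1{1+s(K)}.$$

*Proof.* Let $\mathcal L$ be the compact set of affine functions that are nonnegative on $K$ and have maximum $1$ there. By (1) and the minimax theorem,
$$\tau_1=\max_{x\in K}\min_{\ell\in\mathcal L}\ell(x)=\min_{\ell\in\operatorname{conv}\mathcal L}\max_{x\in K}\ell(x).$$
So there is a finitely supported distribution on $\mathcal L$ with $\mathbb E\,\ell(x)\le\tau_1$ for all $x\in K$.

Draw $\ell_1,\dots,\ell_k$ independently from this distribution. Choose $z_i\in K$ with $\ell_i(z_i)=1$, and put $z=\frac1k\sum_iz_i$. Then $\ell_i(z)\ge1/k$ for each $i$. A fixed point $x$ can $t$-cover $z$ only if $\ell_i(x)\ge t/k$ for all $i$. By Markov's inequality and independence, this has probability at most $(k\tau_1/t)^k$.

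A list of $N$ points that $t$-covers all of $K$ must therefore satisfy $N(k\tau_1/t)^k\ge1$. Taking $k=\lceil\ln N\rceil$ gives $t\le ek\tau_1$. The second statement follows from Theorem 3.1. $\square$

The logarithm is necessary. On any body, a uniform point $t$-covers a given $z$ with probability $(1-t)^n$. So the best of $N$ uniform queries achieves $\frac13(1-N^{-1/n})$. The simplex has $s(K)=n$, and hence its optimal ratio is $\Theta(\log N/n)$ for constant $\epsilon$ and $n\le N\le e^n$.

In particular, the exponent $1/2$ in the hardness bound of [18] is not the worst case. It is, however, the limit of the affine instances used there. By John's theorem applied to $K-K$, there are $O(n^2)$ points of $K$ on which every affine function varies by at least $n^{-1/2}$ times its range on $K$. If the function is nonnegative, one of these points is an $n^{-1/2}$-approximation.

### 3.2 No body allows more than one half

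Over a centrally symmetric body the center is a $\frac12$-approximation. We show that this cannot be improved on any domain.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every convex body $K\subset\mathbb R^n$ and $\delta\in(0,1/2)$, a $(\frac12+\delta)$-approximation with $N$ queries satisfies $N+1\ge\frac16\exp(\delta^C\epsilon^2n)$.*

*Proof.* Let $\gamma=\delta/3$, $s=(D/\gamma)^{1/\beta}$ and $\eta=\gamma/s$. The problem is affinely invariant, so we may assume that $K$ is as in Claim 2.4. Both covering numbers at scale $s$ are then at most $e^{\gamma n}$.

The body $L=K+\eta B$ is covered by $e^{\gamma n}$ translates of $(1+\gamma)K$, so $\operatorname{vol}L\le e^{2\gamma n}\operatorname{vol}K$. Also, some ball of radius $s$ contains an $e^{-\gamma n}$ fraction of the volume of $K$. Take its center as the origin, and draw $y\in K$ with density proportional to $\exp(-\gamma n|y|^2/s^2)$. This density is at most $e^{2\gamma n}/\operatorname{vol}K$.

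Let $F_y(x)=\max\{t\in[0,1]:x\in ty+(1-t)L\}$ be the cone function of $L$ with apex $y$. Fix $x\in K$. We bound the probabilities of two events.

- We have $F_y(x)\ge t$ exactly when $y\in x/t-\frac{1-t}tL$. Hence
$$\Pr\left[F_y(x)\ge\tfrac12+2\gamma\right]\le e^{4\gamma n}\left(\frac{1-4\gamma}{1+4\gamma}\right)^n\le e^{-4\gamma n}.$$
- Let $y,y'\in K$ be at distance $d<\eta$. Since $y+\eta B\subseteq L$, the point $y'$ $(1-d/\eta)$-covers $y$ in $L$. Thus $F_y(x)\ge(1-d/\eta)F_{y'}(x)$, and so $y\mapsto F_y(x)$ is $(1/\eta)$-Lipschitz. By Claim 2.5,
$$\Pr\big[|F_y(x)-\mathbb E_yF_y(x)|>\epsilon\gamma\big]\le2\exp(-\gamma^5\epsilon^2n/s^4).$$

Put $f_y=\gamma+F_y$ on $K$ and $g=\mathbb E_yf_y$. Outside the two events, $|g(x)-f_y(x)|\le\epsilon f_y(x)$ and $f_y(x)<\frac12+\delta$, while $f_y(y)>1$. Averaging Claim 2.3 over $y$ gives
$$\frac1{2N+2}\le3\exp(-\gamma^5\epsilon^2n/s^4).$$
Finally, $\gamma^5/s^4\ge\delta^C$ for an absolute constant $C$. $\square$

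The same proof applies to minimizing the convex function $1-F_y:K\to[0,1]$, whose minimum is $0$. Outside the two events, its value exceeds $\frac12-2\gamma>\gamma$ and is within $\epsilon\gamma$ of its mean. Thus on every convex body the same number of queries is needed for additive accuracy $\frac12-\delta$, or for any finite multiplicative factor, whether the error is absolute or relative.

## 4 Optimization over polytopes

Theorem 3.1 leaves room for adaptive algorithms to gain a factor of order $1/\epsilon$. Whether they can do so depends on the number of facets.

### 4.1 Few facets

**Theorem 4.1.** *Let $P$ be a polytope with $M$ facets, let $N\ge1$, and let $\delta\in(0,1/8]$. Then $\tau_{N'}(P)\ge(1-7\delta)\,\alpha_N(P,\epsilon)$ for some $N'$ with*
$$\ln N'=O\!\left(\epsilon^{-2}\delta^{-7}\,\ln^2\frac M\delta\,\ln\frac N{\epsilon\delta}\right).$$

The loss is multiplicative, however small $\alpha_N$ is. Suppose that $M$ and $N$ are quasi-polynomial in $n$ and that $\delta=\epsilon=1/\log n$. Then $N'$ is also quasi-polynomial, and searching the list with the erroneous oracle achieves $(1-o(1))\alpha_N$.

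*Proof.* Fix an $\alpha$-approximation with $\alpha>0$, and put $t=(1-3\delta)\alpha$. We first extract from it a random point that has enough slack on an average facet. We then average such points to obtain enough slack on every facet.

**Discretization.** Write $P=\{x:a_i(x)\ge0,\ i\in[M]\}$, with each $a_i$ affine and $\max_Pa_i=1$. Since $\tau_1\ge\frac1{n+1}\ge\frac1M$, there is a point $x^\circ\in P$ with $a_i(x^\circ)\ge1/M$ for all $i$. Let $\Omega$ be the family of functions $a_i/b$, where $b$ ranges over the powers of $1-\delta$ in $[\delta/M,1]$. Then $\ln|\Omega|=O(\ln(M/\delta))$.

For $z\in P$, put $z'=(1-\delta)z+\delta x^\circ$. Round $a_i(z')$ up to a power $b_i$ of $1-\delta$. Let $\Omega_z\subseteq\Omega$ consist of the $M$ functions $\ell_i=a_i/b_i$. We have $\ell_i(z')\ge1-\delta$ and $b_i\ge(1-\delta)a_i(z)$. Hence for $\lambda\le1$,
$$\ell_i(x)\ge\lambda\ \text{ for all }i\quad\Longrightarrow\quad x\ \ (1-\delta)\lambda\text{-covers }z.\tag{3}$$

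**Trimmed means.** For a distribution $w$ on $\Omega$, define
$$m_w(x,\theta)=\mathbb E_{\ell\sim w}\min\{\ell(x)/t,\ \theta\},\qquad f_w(x)=\delta+\max_{\theta\ge0}\,[m_w(x,\theta)-\delta\theta].$$
Since $m_w$ is jointly concave, $f_w$ is concave. It is also continuous and at least $\delta$. Define $g_w$ in the same way, with $\theta$ restricted to $[0,1/\delta]$.

Call $x$ *good for $w$* if $m_w(x,1/\delta)\ge1$. Suppose that $x$ is not good. The concave function $\theta\mapsto m_w(x,\theta)-\delta\theta$ is then zero at $0$ and negative at $1/\delta$. Therefore $f_w(x)=g_w(x)<1+\delta$.

On the other hand, if $w$ is supported on some $\Omega_z$, then evaluating at $z'$ with $\theta=(1-\delta)/t$ gives
$$\alpha\max f_w\ge\frac{(1-\delta)^2}{1-3\delta}\ge1+\delta.$$
Fix such a $w$, and let $v$ be any distribution on $\Omega$. Apply Claim 2.3 to $f_w$ and $g_v$. With probability at least $p=\frac1{2N+2}$, a point $x\sim\mu_{g_v}$ is good for $w$ or satisfies
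$$|m_w(x,\theta)-m_v(x,\theta)|>\epsilon\delta\quad\text{for some }\theta\in[0,1/\delta].\tag{4}$$
Indeed, if neither holds, then $f_w(x)<\alpha\max f_w$ and $|g_v(x)-f_w(x)|\le\epsilon\delta\le\epsilon f_w(x)$.

**Finding a good point without knowing $w$.** Let $\gamma=\epsilon\delta^2/2$ and $J=\lfloor2\gamma^{-2}\ln|\Omega|\rfloor+1$. Start with $v$ uniform on $\Omega$, and perform $J$ rounds of the following.

1. Draw $x\sim\mu_{g_v}$, a uniform $\theta\in[0,1/\delta]$, and a uniform sign.
2. Using this sign, put $\phi(\ell)=\pm\delta\min\{\ell(x)/t,\theta\}\in[-1,1]$.
3. Replace $v(\ell)$ by $v(\ell)e^{\gamma\phi(\ell)}$ and normalize.

Output the point $x$ of a uniformly random round. Its distribution $\mu$ depends on neither $w$ nor $z$.

Call a round *lucky* if $x$ is good for $w$ or $\mathbb E_w\phi-\mathbb E_v\phi\ge\gamma$. The difference in (4) is $1$-Lipschitz in $\theta$. So when (4) holds, its absolute value is at least $\epsilon\delta/2$ on a $\gamma$ fraction of $[0,1/\delta]$. Given the past, each round is therefore lucky with probability at least $p\gamma/2$.

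In a lucky round whose point is not good, the relative entropy $D(w\|v)$ decreases by
$$\gamma\,\mathbb E_w\phi-\ln\mathbb E_ve^{\gamma\phi}\ \ge\ \gamma(\mathbb E_w\phi-\mathbb E_v\phi)-\gamma^2/2\ \ge\ \gamma^2/2,$$
by Hoeffding's lemma. Initially $D(w\|v)\le\ln|\Omega|$, so this cannot happen in all $J$ rounds. Hence
$$\mu\{x:x\text{ is good for }w\}\ \ge\ \rho:=\frac{(p\gamma/2)^J}J$$
for every $z$ and every $w$ supported on $\Omega_z$.

**Averaging.** Let $T=\lceil\delta^{-3}\ln M\rceil$, and let $\bar x$ be the average of independent samples $x_1,\dots,x_T$ from $\mu$. Fix $z$, and put $u_i(x)=\min\{\delta\ell_i(x)/t,1\}$. Let $w_j$ give $\ell_i\in\Omega_z$ weight proportional to $\exp(-\delta\sum_{j'<j}u_i(x_{j'}))$.

Since $w_j$ depends only on earlier samples, with probability at least $\rho^T$ each $x_j$ is good for $w_j$. This means that $\sum_iw_j(\ell_i)u_i(x_j)\ge\delta$ for all $j$. Using $e^{-\delta u}\le1-\delta(1-\delta)u$ on $[0,1]$, we obtain on this event
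$$\sum_{i=1}^M\exp\Big(-\delta\sum_{j=1}^Tu_i(x_j)\Big)\le M\exp(-T\delta^2(1-\delta)).$$
Thus $\frac1T\sum_ju_i(x_j)\ge\delta(1-2\delta)$ for every $i$, and so $\ell_i(\bar x)\ge(1-2\delta)t$.

By (3), $\bar x$ $(1-6\delta)\alpha$-covers $z$ with probability at least $\rho^T$. Claim 2.2 gives $\tau_{N'}\ge(1-7\delta)\alpha$ for $N'>\rho^{-T}n\ln(3n/\delta)$. This bound does not depend on $\alpha$ and has the stated size. $\square$

### 4.2 Many facets

We now construct a domain on which the answers of the oracle are informative. It has exponentially many spikes, indexed by codewords. Any concave function that is large on a spike is forced to leak the symbols of a relevant codeword.

**Theorem 4.2.** *For every $\epsilon\in(0,1/2]$ there are polytopes $K$ of arbitrarily large dimension $n$ such that*
$$\alpha_{n^2}(K,\epsilon)\ \ge\ \frac1{432\,\epsilon}\,\tau_{N'}(K),\qquad N'=\lfloor2^{n^{1/4}}\rfloor.$$

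*Proof.* Let $k=\lfloor1/\epsilon\rfloor$ and let $h$ be a large integer. Choose a prime $q\in[8k^3h,16k^3h]$ and put $R=4k^2q$. Let $\Sigma$ be the set of polynomials over $\mathbb F_q$ of degree less than $h$. For $\sigma\in\Sigma$, let $H_\sigma\subseteq\mathbb F_q$ be the set of its $h$ coefficients.

**The polytope.** Choose unit vectors $u_\sigma$, $\sigma\in\Sigma$, whose pairwise inner products are at most $\frac1{3R}$ in absolute value. Normalized random sign vectors in dimension $O(R^2h\log q)$ will do. Let $U=\operatorname{conv}\{\pm u_\sigma\}$. Checking the vertices of $U$ shows that
$$\sum_{\sigma\in S}|u_\sigma\cdot b|\le2R\qquad\text{for all }b\in RU\text{ and }|S|\le3R.\tag{5}$$
In particular, for $\lambda\ge1$, fewer than $2R/\lambda$ indices $\sigma$ have $u_\sigma\cdot b>\lambda$.

Let $\Delta=\{p\in\mathbb R^q:p_i\ge-1,\ \sum_ip_i=0\}$. This is a simplex with vertices $v_i=qe_i-\mathbf 1$. We use variables $a_{j,s,i}$ indexed by $j,s,i\in\mathbb F_q$. Let $Q_j$ be the set of $a$ such that $a_{j,s,\cdot}\in\Delta$ for every $s$ and all coordinates with a different first index vanish. Let $Q=\operatorname{conv}\bigcup_jQ_j$.

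Each $a\in Q$ has the form $a_{j,s,\cdot}=\pi_jp_{j,s}$, where $\pi$ is a probability vector and $p_{j,s}\in\Delta$. So every sum of the form $\sum_ja_{j,s_j,i_j}$ lies in $[-1,q-1]$.

Let $K_0=Q\times RU$. Let $K$ consist of the points $(a,b)\in K_0$ satisfying
$$2+\sum_{j\in\mathbb F_q}a_{j,\sigma(j),i_j}+u_\sigma\cdot b\ \ge0\qquad\text{for all }\sigma\in\Sigma\text{ and all choices of }i_j\in H_\sigma.\tag{6}$$
Its dimension satisfies $q^2(q-1)\le n=O_k(h^3\log h)$. Hence $N'\le2^{h/2}$ for large $h$.

**Lists.** The points $z_\sigma=(0,Ru_\sigma)$ lie in $K$. Fix $x=(a,b)\in K$ and choose $\sigma$ uniformly. Each $p_{j,s}$ has at most $q/2$ coordinates exceeding $1$. So, except with probability $q^22^{-h}$, we can choose $i_j\in H_\sigma$ with $\sum_ja_{j,\sigma(j),i_j}\le1$. Except with probability $2Rq^{-h}$, we also have $u_\sigma\cdot b\le1$.

When both hold, a left side of (6) is at most $4$ at $x$ and equals $R+2$ at $z_\sigma$. Then $x$ does not $(4/R)$-cover $z_\sigma$. A union bound over the list gives $\tau_{N'}\le4/R$ for large $h$.

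**The algorithm.** Maintain a set $A\subseteq\Sigma$, initially empty, and perform $2k$ rounds. In each round, do the following.

1. For each $j\in\mathbb F_q$, query the point $(0,k\sum_{\sigma\in A}u_\sigma)$ and walk $k$ steps from it. At the current point $x$, query all *candidates* obtained by adding $v_i/2$ to the block $(j,s)$. Here $i$ is arbitrary and $s$ has not yet been used in this walk. Move to the candidate with the *smallest* answer. Let $S_j$ be the set of the $k$ values of $s$ that were used.
2. Add to $A$ every $\sigma$ such that $\sigma(j)\in S_j$ for at least $q/(2k)$ values of $j$.

At the end, return the query with the largest answer. There are at most $4k^2q^3\le n^2$ queries.

We first check that the queries are feasible. Suppose that $W$ polynomials pass the test in step 2, and that $W_{j,s}$ of them have $\sigma(j)=s$. Distinct polynomials agree on fewer than $h\le q/(8k^3)$ points. As in the Johnson bound, Cauchy–Schwarz gives
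$$\frac{W^2q}{4k^3}\le\sum_j\sum_{s\in S_j}W_{j,s}^2\le Wq+W^2h,$$
so $W\le8k^3$. Thus $|A|\le16k^4$ and $k|A|\le R/2$ throughout. All queries therefore lie in $\frac12K_0$. At each query, every left side of (6) is at least $2-\frac12-\frac16>1$, and it is at least $k$ if $\sigma\in A$. In particular, all queries are interior points of $K$.

**Analysis.** Let $V$ be the largest true value of a query. The output has value at least $V/3$. Let $z=(a^*,b^*)$ maximize $f$, and put $\Sigma^*=\{\sigma:u_\sigma\cdot b^*>R/k\}$.

Since $|\Sigma^*|<2k$, some round adds no new member of $\Sigma^*$ to $A$. Consider this round, with $A$ as at its start. Each $\sigma\in\Sigma^*\setminus A$ fails the test in step 2. Hence there is a $j$ such that $\sigma(j)\notin S_j$ for all these $\sigma$.

In the walk for this $j$, some step decreases $f$ by at most $V/k$. Let $x$ be the starting point of that step. The walk chose the smallest answer, and all errors are at most $V/k$. So every candidate $y$ of the step satisfies
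$$f(y)\ge f(x)-3V/k.\tag{7}$$

Take an affine $\ell\ge f$ with $\ell(x)=f(x)$. By Farkas' lemma,
$$\ell=\ell_0+\sum_\sigma\lambda_\sigma\ell_\sigma,$$
where $\ell_0$ is affine and nonnegative on $K_0$, $\lambda_\sigma\ge0$, and $\ell_\sigma$ is a convex combination of the left sides of (6) belonging to $\sigma$. Evaluating at $x$ gives $\ell_0(x)\le V$ and $\sum_\sigma\lambda_\sigma\le V$. It also gives $\lambda_\sigma\le V/k$ for $\sigma\in A$.

Now let $\sigma\in\Sigma^*\setminus A$. The block $(j,\sigma(j))$ is unused, so it supplies $q$ candidates $y_i$ whose average is $x$. The numbers $\ell(y_i)-\ell(x)$ sum to zero, and by (7) each is at least $-3V/k$. Therefore
$$\sum_{i\in H_\sigma}\ell(y_i)\le hV+3qV/k\le4qV/k.$$
The coefficients $w_i$ of $\ell_\sigma$ in this block form a probability vector supported on $H_\sigma$. Hence
$$\ell(y_i)\ge\lambda_\sigma\ell_\sigma(y_i)=\lambda_\sigma\Big(\ell_\sigma(x)+\frac{qw_i-1}2\Big)\ge\frac{\lambda_\sigma qw_i}2.$$
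Summing over $H_\sigma$ gives $\lambda_\sigma\le8V/k$. This bound now holds for all $\sigma\in\Sigma^*$.

Since $x\in\frac12K_0$ and $-K_0\subseteq(q-1)K_0$, we have $\ell_0(z)\le q\,\ell_0(0)\le2qV$. Also, $\ell_\sigma(z)\le q+1+u_\sigma\cdot b^*$. Using (5) on $\Sigma^*$, we conclude that
$$f(z)\le\ell(z)\le(3q+1)V+\frac RkV+\frac{8V}k\cdot2R\le\frac{18RV}k.$$
The algorithm thus has ratio at least $\frac k{54R}\ge\frac k{216}\tau_{N'}$, and $k\ge\frac1{2\epsilon}$. $\square$

## 5 Optimization over matroids

Finally, we compute the optimal ratio for a family of combinatorial domains. Consider a loopless matroid on $[n]$ with rank function $r$, and its polytope
$$P=\Big\{x\ge0:\ \sum_{i\in S}x_i\le r(S)\ \text{ for all }S\subseteq[n]\Big\}.$$
We write $P_S$ for the face of $P$ consisting of the points supported on $S$.

**Theorem 5.1.** *Let $N\ge2$ and*
$$t=\min\Big\{1,\ \min_{S\ne\emptyset}\frac{r(S)+\ln N}{|S|}\Big\}.$$
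*Then $t/48\le\alpha_N(P,\epsilon)\le Ct/\epsilon$ for an absolute constant $C$.*

In other words, at constant error, $N$ queries are worth $\ln N$ additional units of rank. For the uniform matroid of rank $k$, the ratio has order $(k+\ln N)/n$. For a partition matroid with $m$ blocks of size $k$, it has order $\frac1k(1+\frac{\ln N}m)$. Both expressions are capped at $1$. The second matches the $1/k$ barrier of [18] for assignments, up to a constant, and shows how the ratio improves as the budget grows.

*Proof.* We start with the algorithm. By Edmonds' formula [7],
$$\max\Big\{\sum_ia_i:\ a\in P,\ a\le t\mathbf 1\Big\}=\min_S\{r(S)+t(n-|S|)\}\ge tn-\ln N.$$
For a maximizer $a$, the set $E=\{i:a_i<t/2\}$ therefore has at most $2\ln N/t$ elements. Draw $b$ uniformly from $P_E$ and put $x=(a+b)/4\in\frac12P$.

Fix $z\in P$, and let $z_E$ be its restriction to $E$. We have $b\in\frac t4z_E+(1-\frac t4)P_E$ with probability $(1-t/4)^{|E|}\ge1/N$. In that case $x\ge\frac t{16}z$ coordinatewise. Since $P$ is down-closed, $x-\frac t{16}z\in\frac12P$, so $x$ $(t/16)$-covers $z$. The best of $N$ such queries achieves $t/48$ with probability at least $1-1/e$.

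For the hardness result we may assume that $t<1$. Let $S$ attain the minimum, and put $m=t|S|=r(S)+\ln N$. Let $a$ now maximize $\sum_{i\in S}\ln a_i$ over $P_S$. The first-order condition is
$$\sum_{i\in S}x_i/a_i\le|S|\qquad\text{for all }x\in P.\tag{8}$$

We claim that $a_i\le t$ on $S$. By (8), $a$ maximizes over $P_S$ the linear function with positive weights $1/a_i$. By the greedy characterization of such maximizers [7], both $S$ and $U=\{i\in S:a_i\le t\}$ are tight at $a$. If $U\ne S$, then $r(S)-r(U)>t|S\setminus U|$. This gives $r(U)+\ln N<t|U|$, which is impossible.

Let $X\subseteq S$ contain each element independently with probability $t$. Put $Z_i=(a_i/t)\mathbf 1[i\in X]\in[0,1]$ and $\omega_i=t/a_i$. The function
$$G(v)=\max\{\omega\cdot y:\ y\in P_S,\ y\le v\}$$
is concave on $[0,1]^S$, and it is at most $m$ by (8).

Rounding the coordinates of $Z$ independently to $0$ or $1$, preserving their means, produces independent Bernoulli variables with means $a_i$. Jensen's inequality and Claim 2.6 thus give $\mathbb E\,G(Z)\ge(1-1/e)m$. Hence $G(Z)\ge m/2$ with probability at least $1/4$. Condition on this event, and let $z$ attain the maximum in $G(Z)$.

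Let $C_0=2e^7$. We may assume that $C_0t\le1$. If a fixed $x\in P$ $(C_0t)$-covers $z$, then $z\le x/(C_0t)$, and so
$$\frac m2\le\omega\cdot z\le\sum_{i\in X}\min\Big\{1,\frac{x_i}{C_0a_i}\Big\}.$$
Before conditioning, the right side is a sum of independent variables in $[0,1]$, with mean at most $m/C_0$ by (8). By the Chernoff bound it reaches $m/2$ with probability at most $(2e/C_0)^{m/2}=e^{-3m}$.

Since $m\ge1+\ln N$, every fixed $x$ $(C_0t)$-covers $z$ with conditional probability at most $4e^{-3m}<\frac1{2N+2}$. Averaging (2) over $z$ shows that every $\alpha$-approximation has $\epsilon\alpha/2<C_0t$. $\square$
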